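# Nearest Neighbour and Recalibrated Estimation of Inverse-Density-Weighted Expectations under Strong Mixing without Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the estimation of the integral of a regression function over a bounded set from a stationary series with unknown design density. Dependence is restricted only by the Doukhan–Massart–Rio mixing condition, so lagged regressors and feedback are allowed. For a scalar regressor, the $k$-Nearest Neighbour estimator is shown to be $\sqrt T$-asymptotically normal when the density is positive and Hölder of order $\beta\in(1/2,1]$ around the interval of integration, the regression function has bounded variation, and $T^{1/2}\log^3T\ll k\ll T^{1-1/(4\beta)}$. For $d$ regressors on a cube, recalibrating the weights on successive time blocks gives the same limit for every density bounded away from zero and infinity, provided the regression function has smoothness $s>d/2$. When $s<d$, no estimator that ignores the time order is uniformly $\sqrt T$-consistent over such designs, even under finite-range dependence.

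*JEL codes:* C14, C22

*Keywords:* Semiparametric estimation, nearest neighbours, strong mixing, feedback.

## 1 Introduction

The object of interest in this paper is

$$\theta_0=\int_{\mathcal X}g(x)\,dx=E\left[\frac{Y\,\mathbb 1(X\in\mathcal X)}{f(X)}\right],\tag{1.1}$$

where $g(x)=E[Y|X=x]$ and $f$ is the unknown density of $X$. Consumer surpluses and special regressor estimators take this form, see Lewbel and Schennach (2007). Given a series $\{X_t,Y_t\}_{t=1}^T$ with scalar $X_t$, Chu and Jacho-Chávez (2012), hereafter CJ, proposed the $k$-Nearest Neighbour ($k$-NN) estimator

$$\hat\theta_k=\frac2k\sum_{t=1}^T\mathbb 1(X_t\in\mathcal X)\,Y_t\,R_T(X_t,k),\tag{1.2}$$

where $R_T(X_t,k)$ is the $k$-th smallest of the distances $|X_s-X_t|$, $s\ne t$. (Their score function is omitted, because their normalization forces it to equal one.)

CJ's main result, their Theorem 2, asserts the asymptotic normality of (1.2). It assumes fourth moments, a weighted summability condition on the mixing coefficients, and exogeneity. The last of these, their (A\*1), says that neither past nor future regressors help to predict $Y_t$ once $X_t$ is known. It excludes ARMAX models and regressions on lags, and CJ leave its removal open in their footnote 5 and Section 4.

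Theorem 1 below removes exogeneity for the same estimator. It also replaces the moment and mixing assumptions by the condition of Doukhan, Massart and Rio (1994), which is essentially unimprovable even for sample means. Two restrictions not stated by CJ are used: $f$ is Hölder continuous and positive around the compact interval $\mathcal X$, and $k$ lies in a two-sided range. For Lipschitz densities both ends of that range are sharp, the lower one up to logarithms.

Theorem 2 dispenses with any smoothness of $f$ and covers every dimension $d$, under the same mixing condition. It requires $f$ to be bounded above and below on a cube containing $\mathcal X$, and $g$ to have smoothness $s>d/2$. Its estimator corrects local inverse density weights on successive time blocks, using larger neighbourhoods each time. Theorem 3 shows that such a change is unavoidable: any estimator that ignores the time order, including (1.2), fails to be uniformly $\sqrt T$-consistent in this setting when $s<d$.

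The closest results at this level of smoothness concern random samples. There, Lewbel and Schennach (2007) obtain efficiency for $d=1$. With no smoothness of $f$, Holzmann and Meister (2024) obtain the $\sqrt T$ rate for $s\ge d/2$, and Hirshberg and Wager (2021) obtain efficiency when the regression function lies in a Donsker class.

With dependent data, Chu, Huynh and Jacho-Chávez (2013) study a multivariate version of (1.2) under conditional moment restrictions on the dependence. Azaïs, Delyon and Portier (2018) treat kernel weights for noiseless responses along a Markov chain. Their error bound is $o_p(T^{-1/2})$ when return times have more than three moments and $f$ has smoothness above $d$. Gao, Hou and Lin (2026) bound individual $k$-NN radii under mixing. Cross-fitting with time gaps, as in Yu, Chen, Du and Li (2026), relies on a product of nuisance convergence rates, whereas a merely measurable $f$ cannot be estimated at any rate.

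Section 2 states the results, Section 3 gives examples, and Section 4 lists what remains open. The appendices contain the proofs.

## 2 Main Results

### 2.1 Basic Notations

Let $Z_t=(X_t,Y_t)\in\mathbb R^d\times\mathbb R$, $t\in\mathbb Z$, be strictly stationary, and let $\mathcal X$ be a Borel subset of $\mathcal C=[0,1]^d$. The support of $X_t$ may be unbounded. Write
$$P[\phi]=E\phi(Z_0),\qquad P_T[\phi]=\frac1T\sum_{t=1}^T\phi(Z_t),\qquad U_T=P_T-P.$$
A random function is held fixed when $P$ is applied to it. The letters $C$ and $c$ denote generic positive constants.

For $j\ge1$, let $\alpha(j)$ be the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over $A\in\sigma(Z_t:t\le0)$ and $A'\in\sigma(Z_t:t\ge j)$. Set $\alpha(0)=1$. For a random variable $\xi$, define
$$Q_\xi(u)=\inf\{v\ge0:\Pr(|\xi|>v)\le u\},\qquad \|\xi\|_\alpha^2=\sum_{j\ge0}\int_0^{\alpha(j)}Q_\xi^2(u)\,du .$$

**Assumption A (Strong Mixing):** $\|1+|Y_0|\|_\alpha<\infty$.

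For bounded $Y_t$ this says $\sum_j\alpha(j)<\infty$. Under finite-range dependence it says $EY_0^2<\infty$. It holds whenever $E|Y_0|^{2+\delta}<\infty$ and $\sum_j\alpha(j)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$. Joint densities of $(X_s,X_t)$ need not exist, so ties are permitted.

Put
$$W_t=\mathbb 1(X_t\in\mathcal X)\frac{Y_t-g(X_t)}{f(X_t)},\qquad\sigma^2=E[W_0^2]+2\sum_{t\ge1}E[W_0W_t].$$
The property sought for an estimator $\hat\theta$ is
$$\sqrt T(\hat\theta-\theta_0)=\frac1{\sqrt T}\sum_{t=1}^TW_t+o_p(1)\Rightarrow N(0,\sigma^2).\tag{2.1}$$

### 2.2 Asymptotic Normality of the $k$-NN Estimator

Let $d=1$ and $\mathcal X=[0,1]$.

**Assumption B:** For some $\beta\in(1/2,1]$:

(B1) *Density:* $f$ is positive and $\beta$-Hölder on a neighbourhood of $[0,1]$.

(B2) *Regression Function:* $g=\psi h$ on $[0,1]$, where $\psi$ has bounded variation and $h$ is $\beta$-Hölder.

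(B3) *Smoothing Parameter:* $k/(T^{1/2}\log^3T)\to\infty$ and $k/T^{1-1/(4\beta)}\to0$.

**Theorem 1** *Under Assumptions A and B, the estimator $\hat\theta_k$ satisfies (2.1).*

**Remark 1** Taking $h=1$ in (B2) allows jumps in $g$. Taking $h=f$ covers CJ's condition (A\*2b), under which $g/f$ has a square integrable derivative. In random samples, $\sigma^2$ is the efficiency bound of Lewbel and Schennach (2007).

### 2.3 Asymptotic Normality with Several Regressors and a Rough Density

Now let $d\ge1$. For $D$ a power of $2^d$, split $\mathcal C$ into $D$ congruent cubes, called cells. Let $\mathcal V(D)$ be the space of functions that vanish outside $\mathcal C$ and are polynomials of degree at most $q$ on each cell.

**Assumption C:**

(C1) *Density:* $0<\underline f\le f\le\bar f<\infty$ on $\mathcal C$.

(C2) *Regression Function:* For some $s>d/2$ and $M<\infty$, $|g|\le M$ on $\mathcal C$, and $\inf_{v\in\mathcal V(D)}\|g-v\|_{L^2(\mathcal C)}\le MD^{-s/d}$ for all $D$.

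Functions of Hölder or $L^2$-Sobolev order $s>d/2$ satisfy (C2) with $q=\lceil s\rceil-1$.

Fix $\gamma\in(d/(2s),1)$, and let $J$ be the smallest integer with $\gamma^J<1/2$. For $j\le J$, let $D_j$ be the largest power of $2^d$ not exceeding $T^{\gamma^j}$, and put $\mathcal V_j=\mathcal V(D_j)$. Thus $\mathcal V_1\supset\dots\supset\mathcal V_J$.

Let $m=\lfloor T/\log T\rfloor$. Block $j<J$ consists of the dates $2(j-1)m+1,\dots,(2j-1)m$. Block $J$ consists of the dates $2(J-1)m+1,\dots,T$, so it contains almost all the data. Let $P^j$ denote the average over block $j$.

Fix a constant $B$. Starting from $w_0=0$, set $w_j=w_{j-1}+u_j$, where $u_j$ minimizes
$$P^j[(w_{j-1}+u)^2]-2\int_{\mathcal X}(w_{j-1}+u)\,dx\quad\text{over } u\in\mathcal V_j,\ \|u\|_\infty\le B^j.\tag{2.2}$$
If there are several minimizers, take the one of least $L^2(\mathcal C)$ norm. The recalibrated estimator is
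$$\check\theta=P^J[w_J(X)Y].\tag{2.3}$$

**Theorem 2** *Let Assumptions A and C hold. There is a constant $B_0$, depending only on $d,q,\underline f,\bar f$, such that $\check\theta$ satisfies (2.1) for every fixed $B\ge B_0$. Moreover, $\check\theta-\theta_0=O_p(T^{-1/2})$ uniformly over processes that share the constants of Assumption C and a bound on $\|1+|Y_0|\|_\alpha$.*

**Remark 2** If $q=0$ and $\mathcal X=\mathcal C$, then $w_1$ is the volume of a cell divided by its sample frequency, capped at $B$. This is the partition analogue of the $k$-NN weight $2TR_T/k$. Criterion (2.2) is the least squares criterion for density ratios of Kanamori, Hido and Sugiyama (2009), and Newey and Robins (2018) use series weights with several sample splits. The device added here is the recursion from fine to coarse cells.

**Remark 3** Inference needs no long-run variance estimator. Compute the estimator of Theorem 1 or 2 on each of a fixed number $n\ge2$ of equal consecutive subsamples. By (2.1) and fact (F2) in Appendix B, the estimates are asymptotically independent and normal. If $\sigma>0$, their $t$-statistic therefore converges to Student's $t_{n-1}$, as in Ibragimov and Müller (2010).

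### 2.4 The Need for Time Order

Call an estimator *order-invariant* if it is unchanged by permutations of $Z_1,\dots,Z_T$. The usual $k$-NN, kernel, spacings and matching estimators are order-invariant.

Let $\mathcal X=\mathcal C$. Let $\mathcal M_s$ contain the strictly stationary processes such that $\alpha(3)=0$, $|Y_t|\le1$, $c_0\le f\le2$ on $\mathcal C$, and $g$ has Hölder norm of order $s$ at most one on $\mathcal C$. Here $c_0$ is a small absolute constant, fixed in the proof.

**Theorem 3** *For every $s>0$ there is $c>0$ such that the following hold for all large $T$.*

*(a) Every order-invariant estimator $\tilde\theta$ satisfies*
$$\sup_{\mathcal M_s}\Pr\left(|\tilde\theta-\theta_0|\ge c\,T^{-s/(s+d)}(\log T)^{-d/(s+d)}\right)\ge\frac14 .$$

*(b) If $s<d/2$, every estimator satisfies the same inequality with threshold $c\,T^{-2s/(2s+d)}$, even over the i.i.d. members of $\mathcal M_s$.*

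**Remark 4** For $d/2<s<d$, uniform $\sqrt T$-consistency on $\mathcal M_s$ is thus possible, but only by using the dates of the observations. For $s>d$ one may take $\gamma<1/2$, so that $J=1$ and $\check\theta$ is order-invariant. Part (b) is a routine adaptation of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). It is included to show that $d/2$ cannot be lowered in Theorem 2.

## 3 Examples

The following data generating processes (DGP) are treated analytically.

**DGP 1. Lags and feedback.** Let $(X_t,Y_t)$ be a stable Gaussian vector autoregression with nonsingular innovations. It is geometrically mixing (Mokkadem, 1988), $f$ is normal and $g$ is affine. Theorem 1 therefore applies with $\beta=1$, whatever the feedback from $Y$ to $X$. The same holds for $Y_t=g_0(X_t,X_{t-1})+e_t$, where $X_t$ is a stationary Gaussian AR(1), $g_0$ is Lipschitz, and $e_t$ is independent Gaussian white noise. These are instances of the models excluded by CJ.

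**DGP 2. Too few neighbours.** Let $\xi_t$ be i.i.d. Bernoulli with mean $\pi\in(0,1/4]$. Say that dates $t,t+1$ form a *pair* if $(\xi_t,\xi_{t+1})=(1,0)$. Pairs cannot overlap. Give both dates of each pair a common value of $X$, uniform on $[-1,2]$. Give the other dates values uniform on $[9,10]$, with all draws independent. Let $Y_t=1$. Then A, (B1) and (B2) hold, with $\theta_0=1$ and $W_t=0$.

Let $j=o(T)$. With probability at least $1-2\pi-o(1)$, no pair is cut by the ends of the sample and $R_T(X_t,2j)=R_T(X_t,2j+1)$ for all $X_t\in[0,1]$. On this event,
$$\hat\theta_{2j}-\hat\theta_{2j+1}=\hat\theta_{2j+1}/(2j).$$
Hence (2.1) can hold for both $k=2j$ and $k=2j+1$ only if $j/\sqrt T\to\infty$. The lower limit in (B3) is therefore sharp up to logarithms. An upper bound on $k$ alone, as in CJ's (A\*4), would not suffice for Theorem 1.

**DGP 3. Too many neighbours.** Let A, (B1) and (B2) hold with $\beta=1$, let $f$ be twice continuously differentiable, and let $k\sim\kappa T^{3/4}$. Steps 1–3 of the proof of Theorem 1 remain valid. A Taylor expansion in (A-5) shows that the limit in (2.1) acquires the mean
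$$-\frac{\kappa^2}{24}\int_0^1\frac{gf''}{f^3}\,dx .$$
So the upper limit in (B3) is sharp for $\beta=1$.

## 4 Summary and Extensions

Under Assumption B, the $k$-NN estimator needs neither exogeneity nor more mixing than the Doukhan–Massart–Rio condition. Under Assumption C, recalibration extends this conclusion to rough densities and several regressors, down to the smoothness threshold of random sampling. The boundary cases $s=d/2$ and $s=d$ are not settled here. Neither are the logarithmic factor in (B3), unbounded domains of integration, data-driven tuning, and the efficiency bound for time series.

## Appendix A: Main Proofs

In Theorems 1 and 2, $EW_0=0$ and $|W_0|\le C(1+|Y_0|)$. The weak convergence in (2.1) thus follows from (F2), and only the expansion needs proof.

**Proof of Theorem 1:** Set $Y_t=0$ when $X_t\notin[0,1]$, and $g=0$ outside $[0,1]$. Extend $h$ to a Hölder function on $\mathbb R$. Unmarked integrals are over $[0,1]$.

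Put $p=k/T$ and $\epsilon=T^{-1/2}\log T$. Call a term negligible if it is $o_p(T^{-1/2})$. By (B3), $\epsilon=o(p)$, and
$$p^{-1}\epsilon^2\log T,\qquad p^{\beta-1/2}\epsilon,\qquad p^{2\beta}\quad\text{are negligible.}\tag{A-1}$$

For a function $u$ on a compact interval, let
$$\|u\|_{[2]}=\sup|u|+\sup_{x_0<\dots<x_n}\Big(\sum_i|u(x_i)-u(x_{i-1})|^2\Big)^{1/2}.$$
This norm is submultiplicative, is not increased by composition with a monotone map, and is finite for $\beta$-Hölder functions. The use of such norms for statistical functionals goes back to Dudley (1992).

**Step 1:** We control the random radius. Let $F$ and $F_T$ be the true and empirical distribution functions of $X$. To handle ties, let $\tilde F_T$ be $F_T$ convolved with the uniform law on $[-1/T,1/T]$, and define
$$\rho(x)=\inf\{u\ge0:\tilde F_T(x+u)-\tilde F_T(x-u)>p\}.$$
With the unsmoothed empirical measure, this formula gives $R_T(X_t,k)$ at $x=X_t$. Hence $|\rho(X_t)-R_T(X_t,k)|\le1/T$, and
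$$\hat\theta_k=\frac2pP_T[Y\rho(X)]+O_p(1/k).$$
The function $\rho$ is 1-Lipschitz, so the endpoints $b_\pm(x)=x\pm\rho(x)$ are nondecreasing. By continuity, $\tilde F_T(b_+)-\tilde F_T(b_-)=p$.

Let $H=\tilde F_T-F$. Near $[0,1]$, $H$ is an average of translates of $F_T-F$, plus a function that is $O(T^{-1})$ with derivative $O(T^{-\beta})$. By Lemma 3, $\|H\|_{[2]}=O_p(\epsilon)$ on a fixed neighbourhood of $[0,1]$. We may therefore work on the event that $|H|\le p/4$ there. On this event $\rho\le Cp$ on $[0,1]$.

Define the nonrandom radius $r(x)$ by $F(x+r)-F(x-r)=p$. Uniformly on $[0,1]$, $2r/p\to1/f$, and implicit differentiation gives $|r'|\le Cp^\beta$. Put $a_\pm(x)=x\pm r(x)$ and $\Delta=\rho-r$. Then
$$H(b_-)-H(b_+)=\chi\Delta,\qquad\chi=\int_0^1\{f(a_++u\Delta)+f(a_--u\Delta)\}\,du.\tag{A-2}$$
The maps $a_\pm\pm u\Delta=(1-u)a_\pm+ub_\pm$ are nondecreasing, so $\|\chi\|_{[2]}\le C$. Also $\chi=2f+O(p^\beta)\ge c$. It follows that
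$$\|\Delta\|_{[2]}\le C\|H\|_{[2]}=O_p(\epsilon).\tag{A-3}$$

Let $\omega(x)$ be the oscillation of $H$ on a window $[x-Cp,x+Cp]$ containing $a_\pm(x)$ and $b_\pm(x)$. Over any grid of spacing $2Cp$, the sum of $\omega^2$ is at most $\|H\|_{[2]}^2$. Integrating over shifts of the grid gives $\int\omega^2\le 2Cp\|H\|_{[2]}^2$. Thus
$$p^{\beta-1}\int\omega=O_p(p^{\beta-1/2}\epsilon)\quad\text{is negligible.}\tag{A-4}$$

**Step 2:** Write $(2/p)P_T[Y\rho]-\theta_0=\mathcal L_1+\mathcal L_2+\mathcal L_3+\mathcal L_4$, where
$$\mathcal L_1=\frac2pU_T[Yr],\quad\mathcal L_2=\frac2pU_T[Y\Delta],\quad\mathcal L_3=\frac2p\int gf\Delta,\quad\mathcal L_4=\int g\Big(\frac{2fr}p-1\Big).$$
By Lemma 1, $\mathcal L_1-U_T[Y/f]$ is negligible.

Next, $\mathcal L_2=(2/p)\int\Delta\,dG_Y$, where $G_Y(x)=U_T[Y\mathbb 1(X\le x)]$ has total variation $O_p(1)$. The function $\Delta$ is 2-Lipschitz. Apply Lemma 4 with $\ell=\lceil\log_2T\rceil$, together with Lemma 3 and (A-3). This gives $\mathcal L_2=O_p(p^{-1}\epsilon^2\log T)$, which is negligible. Lemma 4 holds path by path, and this is why exogeneity is not needed.

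**Step 3:** By (A-2) and (A-4), up to a negligible term,
$$\mathcal L_3=\frac1p\int g\,\{H(b_-)-H(b_+)\}.$$
We show that $b_\pm$ can be replaced by $a_\pm$, using a cancellation of the kind found in Vervaat (1972).

Fix a sign and drop it from the notation. Let $K$ be a primitive of $h$. Then $dK(a(x))=\{h(x)+O(p^\beta)\}dx$. By (A-4), $p^{-1}\int g\{H(b)-H(a)\}$ differs negligibly from $p^{-1}\int\psi\,dA$, where
$$A(z)=\int_0^z\{H(b)-H(a)\}\,dK(a).$$
Put $\Lambda=K(b)-K(a)$. A change of variables gives
$$A(z)=\int_{a(z)}^{b(z)}Hh-\int_{a(0)}^{b(0)}Hh-\int_0^zH(b)\,d\Lambda .$$
The first two terms are $O_p(\epsilon^2)$ uniformly in $z$.

For the third, $\Lambda=\pm\Delta\int_0^1h(a\pm u\Delta)\,du$ has a bounded Lipschitz constant, and $\|\Lambda\|_{[2]}=O_p(\epsilon)$. The continuous function $H\circ b$ has total variation at most 2, and $\|H\circ b\|_{[2]}=O_p(\epsilon)$. Integration by parts and Lemma 4 give $\sup|A|=O_p(\epsilon^2\log T)$. Since $\psi$ has bounded variation, $|\int\psi\,dA|\le C\sup|A|$. By (A-1), the replacement is justified.

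Finally, $\int_{\mathbb R}|\tilde F_T-F_T|\le1/T$ and $a_\pm'\ge1/2$. So replacing $H$ by $F_T-F$ costs $O(1/k)$. Hence
$$\mathcal L_3=-U_T[\Psi(X)]+o_p(T^{-1/2}),\qquad\Psi(y)=\frac1p\int g(x)\mathbb 1\{a_-(x)<y\le a_+(x)\}\,dx.$$
The function $\Psi$ is nonrandom and uniformly bounded. For $y\in(0,1)$, the range of integration is an interval around $y$ of length $(1+o(1))p/f(y)$. For $y\notin[0,1]$ it is eventually empty. As $g$ has countably many discontinuities, $\Psi(X_0)\to g(X_0)/f(X_0)$ almost surely. By Lemma 1, $\mathcal L_3+U_T[g/f]$ is negligible.

**Step 4:** The definition of $r$ gives
$$\mathcal L_4=-\int_0^1\!\!\int\frac{gr}{p}\,\delta_u\,dx\,du,\qquad\delta_u(x)=f(x+ur)+f(x-ur)-2f(x)=O(p^\beta).\tag{A-5}$$
Let $S_u(x)=F(x+ur)+F(x-ur)-2F(x)$. Then $S_u=O(p^{1+\beta})$, and
$$S_u'=\delta_u+ur'\{f(x+ur)-f(x-ur)\}=\delta_u+O(p^{2\beta}).$$
Let $h_p(x)=\{K(x+p)-K(x)\}/p$, so that $h_p-h=O(p^\beta)$ and $h_p'=O(p^{\beta-1})$. The inner integral in (A-5) then equals
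$$\int\frac{\psi h_pr}{p}\,dS_u+O(p^{2\beta}).$$
The integrand is bounded and has total variation $O(p^{\beta-1})$. Integration by parts gives $\mathcal L_4=O(p^{2\beta})$, which is negligible.

Adding the four terms yields $\hat\theta_k-\theta_0=U_T[(Y-g)/f]+o_p(T^{-1/2})$, as required. ∎

**Proof of Theorem 2:** Let $\langle u,v\rangle=\int_{\mathcal C}uvf$, with norm $\|\cdot\|$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$. Put
$$w^\circ=\mathbb 1_{\mathcal X}/f,\quad e_j=w_j-w^\circ,\quad g_j=\Pi_jg,\quad u_j^*=-\Pi_je_{j-1},\quad\Delta_j=u_j-u_j^*=\Pi_je_j.$$
Write $U^j=P^j-P$, and let $n_j$ be the length of block $j$.

As a basis of $\mathcal V(D)$, take the monomials $b_{I\kappa}$ rescaled to each cell $I$, with $|b_{I\kappa}|\le\mathbb 1_I$. All norms on polynomials of fixed degree are equivalent. So by (C1), the coefficient vector $a$ of any $v\in\mathcal V(D)$ satisfies
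$$\max|a_{I\kappa}|\asymp\|v\|_\infty,\qquad|a|^2\asymp D\|v\|^2.\tag{A-6}$$
The projections act cell by cell, and on each cell
$$\sup_I|\Pi_j\phi|^2\le CD_j\int_I(\Pi_j\phi)^2f\le CD_j\int_I\phi^2f.$$
Hence $\|\Pi_j\phi\|_\infty\le C_0\|\phi\|_\infty$ for some $C_0=C_0(d,q,\underline f,\bar f)\ge1$.

Take $B_0=2C_0(2+1/\underline f)$. Since $\|w_{j-1}\|_\infty\le2B^{j-1}$, we have
$$\|u_j^*\|_\infty\le B^j/2.\tag{A-7}$$
Also $\alpha(m)\le C/m$, because $\alpha$ is nonincreasing and summable. Thus $D_1\alpha(m)\to0$, and Lemma 2 applies to bounded elements of $\mathcal V_1$ built from earlier blocks.

**Step 1:** We bound the error at each stage. Criterion (2.2) equals
$$\|e_{j-1}+u\|^2-\|w^\circ\|^2+U^j[(w_{j-1}+u)^2].$$
By (A-7), $u_j^*$ is feasible. Comparing it with $u_j$ gives
$$\|\Delta_j\|^2\le-U^j[\Delta_j(2w_{j-1}+u_j+u_j^*)].$$
Expand $\Delta_j$ and $u_j+u_j^*$ in the basis of $\mathcal V_j$. The coefficients of the latter are bounded. By (A-6) and the Cauchy–Schwarz inequality, the right side is at most
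$$C\sqrt{D_j}\,\|\Delta_j\|\left\{\Big(\sum_{I,\kappa}U^j[w_{j-1}b_{I\kappa}]^2\Big)^{1/2}+\Big(\sum_{I,\kappa,\kappa'}U^j[b_{I\kappa}b_{I\kappa'}]^2\Big)^{1/2}\right\}.$$
The first sum is $O_p(1/n_j)$ by Lemma 2, applied for each $\kappa$ with $\phi=\sum_Ib_{I\kappa}$. The second is $O_p(1/n_j)$ by Lemma 1. Therefore
$$\|\Delta_j\|=O_p\big(\sqrt{D_j/n_j}\big).\tag{A-8}$$

**Step 2:** By (A-6) and (A-8), $\|\Delta_J\|_\infty=O_p(D_J/\sqrt T)=o_p(1)$. In view of (A-7), the last constraint is inactive with probability tending to one. The first-order condition then reads $P^J[w_Jv]=\int_{\mathcal X}v$ for all $v\in\mathcal V_J$. Taking $v=g_J$ gives
$$\check\theta-\theta_0=U^J[w_J(Y-g_J)]+\mathcal B_J,\qquad\mathcal B_j=\langle e_j,g-g_j\rangle.\tag{A-9}$$

**Step 3:** We bound $\mathcal B_J$. Since $u_j$ is orthogonal to $g-g_j$, we also have $\mathcal B_j=\langle e_{j-1},g-g_j\rangle$. Since $g_j-g_{j+1}\in\mathcal V_j$, it follows that
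$$\mathcal B_1=-\langle w^\circ,g-g_1\rangle,\qquad\mathcal B_{j+1}-\mathcal B_j=\langle e_j,g_j-g_{j+1}\rangle=\langle\Delta_j,g_j-g_{j+1}\rangle.$$
By (C2), $\|g_j-g_{j+1}\|\le\|g-g_{j+1}\|\le CD_j^{-\gamma s/d}$. Hence
$$\mathcal B_J=O(T^{-\gamma s/d})+\sum_{j<J}O_p\big(m^{-1/2}D_j^{1/2-\gamma s/d}\big)=o_p(T^{-1/2}),$$
because $\gamma s/d>1/2$ and each $D_j$ grows like a positive power of $T$.

**Step 4:** Let $\phi=(Y-g_J(X))\mathbb 1(X\in\mathcal C)$, a nonrandom function bounded by $C(1+|Y|)$. Split
$$w_J=\Delta_J+v+\Pi_1w^\circ,\qquad v=w_{J-1}+u_J^*-\Pi_1w^\circ.$$

For the first part, expand $\Delta_J$ in the basis. Lemma 1, (A-6) and (A-8) give $U^J[\Delta_J\phi]=O_p(D_J/T)=o_p(T^{-1/2})$.

For the second part, note that
$$\Pi_1e_j=(\mathrm{Id}-\Pi_j)\Pi_1e_{j-1}+\Delta_j,$$
where the first term vanishes for $j=1$. Thus $\|\Pi_1e_J\|\le\sum_j\|\Delta_j\|=o_p(1)$, and so $\|v\|=\|\Pi_1e_J-\Delta_J\|=o_p(1)$. The function $v\in\mathcal V_1$ is bounded and depends only on earlier blocks. Lemma 2 gives $U^J[v\phi]=o_p(T^{-1/2})$.

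For the third part, $\Pi_1w^\circ\to w^\circ$ and $g_J\to g$ in $L^2$, with uniform bounds. By Lemma 1, $U^J[(\Pi_1w^\circ)\phi]=P^J[W]+o_p(T^{-1/2})$. Block $J$ omits only $o(T)$ dates, so Lemma 1 also gives $P^J[W]=P_T[W]+o_p(T^{-1/2})$. Together with (A-9), this proves (2.1).

For the uniform statement, Steps 1–3 and the bound on $U^J[\Delta_J\phi]$ use only the stated constants. The same is true of the bound $U^J[(w_{J-1}+u_J^*)\phi]=O_p(T^{-1/2})$, which follows from the first conclusion of Lemma 2. ∎

**Proof of Theorem 3:** Steps 1–4 prove (a), and Step 5 proves (b). The construction uses the observation of Kemp and Kemp (1966) that Poisson pairs act formally like Gaussian noise in a Poisson intensity.

**Step 1:** We construct the processes. Form pairs of dates as in DGP 2, with a small absolute constant $\pi$ chosen in Step 4. Put
$$\pi_2=\pi(1-\pi),\qquad\pi_1=\pi_2/(1-2\pi_2),\qquad\lambda=\pi_2T.$$
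Each unpaired date is independently a *single* with probability $\pi_1$, and a *filler* otherwise. Fillers have $X$ uniform on $[2,3]^d$ and $Y=1$.

Split $\mathcal C$ into $D\sim c_1(T/\log T)^{d/(s+d)}$ congruent cubes $I_i$. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $|\phi|\le1$ and $\int\phi=0$. Let $\phi_i$ be its copy rescaled to $I_i$. Put
$$L=2\sqrt{\log T},\qquad\delta=\frac1{4L},\qquad\eta=\frac D{2\lambda\delta},$$
so that $\eta\le\delta$ for large $T$.

Let $\mu$ be the uniform law on $\mathcal C\times\{-1,1\}$. Given $\tau\in[-1,1]$ and $\zeta\in[-L,L]^D$, a single has $\mu$-density
$$1+\sum_i\zeta_i(\delta+\tau\eta y)\phi_i(x).\tag{A-10}$$
The two members of a pair lie in a common cube. For $x,x'\in I_i$, their $\mu\otimes\mu$-density is
$$D\left[1-\phi_i(x)\phi_i(x')\left\{\frac{\tau(y+y')}4+\frac{\tau^2\eta\,yy'}{4\delta}\right\}\right].\tag{A-11}$$
Both are probability densities, and (A-11) has marginals $\mu$. All draws are independent. The resulting process is strictly stationary with $\alpha(3)=0$.

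**Step 2:** We separate the values of $\theta_0$. On $I_i$,
$$f=\pi_2(3+\delta\zeta_i\phi_i),\qquad g=\frac{\tau\eta\zeta_i\phi_i}{3+\delta\zeta_i\phi_i}.$$
The Hölder norm of $g$ is at most $C\eta LD^{s/d}$, which is at most one if $c_1$ is small. So the process lies in $\mathcal M_s$ with $c_0=2\pi_2$. Since $\int\phi_i=0$, for $\tau=\pm1$ we have
$$-\tau\theta_0=\delta\eta\sum_i\int\frac{\zeta_i^2\phi_i^2}{3(3+\delta\zeta_i\phi_i)}\ge\frac{c\,\delta\eta}D\sum_i\zeta_i^2.\tag{A-12}$$
As a prior, let the $\zeta_i$ be independent standard normals conditioned on $[-L,L]$. With prior probability tending to one, $-\tau\theta_0\ge cD/T$. This is the order of the threshold in (a).

**Step 3:** Suppose first that the numbers of singles and pairs are independent Poisson variables with mean $\lambda$. Consider finite signed measures on the space of finite unordered configurations of points. With the total variation norm, and convolution under superposition, they form a commutative Banach algebra.

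If $\nu_1$ and $\nu_2$ are the laws of a single and of a pair, the pooled configuration has law
$$\mathcal H(\tau,\zeta)=\exp\{\lambda(\nu_1-1)+\lambda(\nu_2-1)\}.$$
Regard $A_i=\phi_i\mu$ and $B_i=y\phi_i\mu$ as measures on one-point configurations. Use (A-10), (A-11) and $D=2\lambda\delta\eta$. Apart from a term free of $(\tau,\zeta)$, the exponent equals
$$\sum_i\left\{\lambda\zeta_i(\delta A_i+\tau\eta B_i)-\lambda^2\tau\delta\eta A_iB_i-\tfrac12\lambda^2\tau^2\eta^2B_i^2\right\}.$$
Differentiation gives the identity
$$\partial_\tau\mathcal H=\lambda\eta\sum_iB_i\,(\zeta_i\mathcal H-\partial_{\zeta_i}\mathcal H).$$
Integrating against the prior leaves only boundary terms, since
$$\int_{-L}^L(\zeta_i\mathcal H-\partial_{\zeta_i}\mathcal H)e^{-\zeta_i^2/2}\,d\zeta_i=-\Big[\mathcal He^{-\zeta_i^2/2}\Big]_{-L}^L.$$
As $\mathcal H$ is a probability measure, this has norm at most $2T^{-2}$. Also $\sum_i\|B_i\|\le1$. So the prior mixtures at $\tau=1$ and $\tau=-1$ differ in total variation by at most $C\lambda\eta T^{-2}=o(1)$.

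**Step 4:** We return to the time series. Let $N_1$ and $N_2$ count the singles and complete pairs among the dates $1,\dots,T$. The pair indicators are 1-dependent, and adjacent ones are mutually exclusive. By (F4), $N_2$ is within $3\pi_2+o(1)$ of Poisson$(\lambda)$ in total variation. Also $\operatorname{var}(N_2)\le\lambda$.

Outside an event of probability at most $2\pi$, no pair is cut by the ends of the sample. Then, given the pairs, $N_1$ is Binomial$(T-2N_2,\pi_1)$, with mean $\lambda+2\pi_1(\lambda-N_2)$. By (F4), its distance from Poisson$(\lambda)$ is at most
$$\pi_1+2\pi_1|N_2-\lambda|/\sqrt\lambda,$$
whose expectation is at most $C\pi$.

The observations in $\mathcal C$ can therefore be coupled with the configuration of Step 3, with failure probability at most $C\pi+o(1)$ for an absolute $C$. Fix $\pi$ with $C\pi\le1/10$. The unordered sample is obtained by appending fillers, whose law is free of $(\tau,\zeta)$. So its mixture laws at $\tau=\pm1$ are within $1/5+o(1)$ in total variation. For an order-invariant estimator, this implies
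$$\Pr\nolimits_{\tau=1}(\tilde\theta\ge0)+\Pr\nolimits_{\tau=-1}(\tilde\theta<0)\ge4/5-o(1).$$
Together with Step 2, this proves (a).

**Step 5:** For (b), sample independently from (A-10), now with independent random signs $\zeta_i$ and
$$\tau=\pm1,\qquad\delta=1/4,\qquad D\sim T^{2d/(2s+d)},\qquad\eta=c_2D^{-s/d}.$$
For small $c_2$ these laws lie in $\mathcal M_s$. As in (A-12), $-\tau\theta_0\ge c\eta$.

It suffices to treat a Poisson$(2T)$ sample size, which exceeds $T$ with probability tending to one. The cubes are then independent. Each has a Poisson count $n$ with mean $\nu=2T/D\le1$. Let $\ell_\tau$ be the mixture likelihood ratio in one cube, relative to intensity $2T\mu$. Then $\ell_\tau\ge2^{-n}$, and the Poisson product formula gives
$$E[2^n\ell_\tau\ell_{\tau'}]=e^\nu\cosh\Big\{2\nu(\delta^2+\tau\tau'\eta^2)\int\phi^2\Big\}.$$
Hence
$$E\big(\sqrt{\ell_1}-\sqrt{\ell_{-1}}\big)^2\le E[2^n(\ell_1-\ell_{-1})^2]\le C\nu^2\eta^2.$$
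Summing over cubes bounds the squared Hellinger distance by $CD\nu^2\eta^2\le Cc_2^2$. For small $c_2$, the testing argument of Step 4 proves (b). ∎

## Appendix B: Auxiliary Results

The following published facts are used.

**(F1)** (Rio, 2017, Chapter 1.) If the $\sigma$-fields of square integrable $\xi,\xi'$ have strong mixing coefficient at most $\alpha$, then $|\operatorname{cov}(\xi,\xi')|\le4\int_0^\alpha Q_\xi Q_{\xi'}$.

**(F2)** (Doukhan, Massart and Rio, 1994.) Let $\alpha(j)\to0$, and let $\xi_t=\phi(Z_t)$ be centred with $\|\xi_0\|_\alpha<\infty$. Then $\sum_{t\in\mathbb Z}E[\xi_0\xi_t]$ converges absolutely. The process $T^{-1/2}\sum_{t\le uT}\xi_t$, $u\in[0,1]$, converges weakly to a Brownian motion with this sum as its variance.

**(F3)** (Dehling and Philipp, 1982.) Let $\xi,\xi'$ take values in the unit ball of a separable Hilbert space, with strong mixing coefficient at most $\alpha$. Then $|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le C\alpha$ for a universal $C$.

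**(F4)** (Barbour, Holst and Janson, 1992, Chapter 1.) Let $I_t$ be indicators, each independent of $\{I_s:|s-t|>1\}$, with $\sum_tEI_t=\lambda$. Their sum is within
$$\frac1\lambda\sum_t\Big\{\sum_{|s-t|\le1}EI_s\,EI_t+\sum_{|s-t|=1}E[I_sI_t]\Big\}$$
of Poisson$(\lambda)$ in total variation. Also, Binomial$(n,u)$ is within $u$ of Poisson$(nu)$. We add the elementary Hellinger bound that Poisson$(a)$ is within $|\sqrt a-\sqrt b|$ of Poisson$(b)$.

Assumption A is in force in Lemmas 1–3. In Lemmas 1 and 2, $U$ is the centred average over $n$ consecutive dates. The random sign argument in Lemma 1 is Rio's.

**Lemma 1** *(a) For nonrandom $\phi$ and finitely many disjoint Borel sets $A_i$, $\sum_iE\,U[\phi\mathbb 1_{A_i}]^2\le8\|\phi(Z_0)\|_\alpha^2/n$.*

*(b) If $|\xi_T|\le C(1+|Y_0|)$ and $\xi_T\to0$ in probability, then $\|\xi_T\|_\alpha\to0$.*

**Proof.** With independent random signs $\varepsilon_i$, the sum in (a) equals $E\,U[\phi\sum_i\varepsilon_i\mathbb 1_{A_i}]^2$. For fixed signs, the function in brackets is bounded by $|\phi|$ in absolute value. Summing (F1) over lags gives (a). In (b), $Q_{\xi_T}(u)\to0$ for each $u>0$, and dominated convergence applies. ∎

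**Lemma 2** *Let $v$ be a random element of $\mathcal V(D)$ with $\|v\|_\infty\le C$, determined by observations at least $m$ dates before those entering $U$. Let $\phi$ be nonrandom with $|\phi|\le C(1+|y|)$. Let $\mathcal A$ be a nonrandom partition of $\mathcal C$ into unions of cells. These objects may depend on $T$. If $D\alpha(m)\to0$, then*
$$S=n\sum_{A\in\mathcal A}U[v\phi\mathbb 1_A]^2=O_p(1).$$
*If in addition $P[v^2]=o_p(1)$, then $S=o_p(1)$.*

**Proof.** Write $v=\sum_ia_ib_i$ in the basis of rescaled monomials, and put $z_i=\sqrt n\,U[b_i\phi]$. Then $|a|^2\le CD$, and $E|z|^2\le C$ by Lemma 1.

Write $i\sim j$ if $b_i$ and $b_j$ are supported in the same member of $\mathcal A$. Then
$$S=S(a,z)=\sum_{i\sim j}a_ia_jz_iz_j.$$
This is the inner product of two vectors with norms at most $|a|^2$ and $|z|^2$.

Let $\bar z=z\mathbb 1(|z|^2\le L)$, and let $z'$ be a copy of $z$ independent of $a$. By (F3) and Lemma 1(a),
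$$ES(a,\bar z)\le ES(a,z')+CLD\alpha(m)\le8E\|v\phi\|_\alpha^2+CLD\alpha(m),$$
where the norm is computed with $v$ held fixed. Markov's inequality gives, for all $x,L>0$,
$$\Pr(S>x)\le\frac CL+\frac{8E\|v\phi\|_\alpha^2+CLD\alpha(m)}x.$$
The expectation on the right is bounded. By Lemma 1(b) and bounded convergence, it tends to zero when $P[v^2]=o_p(1)$. Letting $T\to\infty$ and then $L\to\infty$ proves both claims. ∎

The last two lemmas are versions of Rademacher–Menshov chaining and of Young's (1936) inequality.

**Lemma 3** *Let $d=1$, let $\xi$ be $1$ or $Y$, and put $G(x)=U_T[\xi\mathbb 1(X\le x)]$. On any compact interval where $f$ is bounded, $\|G\|_{[2]}=O_p(T^{-1/2}\log T)$.*

**Proof.** For $\ell\le\ell_0=\lceil\log_2T\rceil$, split the interval into $2^\ell$ equal half-open cells $I$. Put $S_\ell^2=\sum_IU_T[\xi\mathbb 1_I]^2$. By Lemma 1, $ES_\ell^2\le C/T$.

Every half-open subinterval is a disjoint union of at most two cells from each level and at most two fragments of finest cells. By Minkowski's inequality, for any $x_0<\dots<x_n$,
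$$\Big(\sum_i|G(x_i)-G(x_{i-1})|^2\Big)^{1/2}\le\sqrt2\sum_{\ell\le\ell_0}S_\ell+\sqrt2\Big(\sum_{I\text{ finest}}\big\{(U_T+2P)[|\xi|\mathbb 1_I]\big\}^2\Big)^{1/2}.$$
The first term has expectation $O(T^{-1/2}\log T)$. The second is $O_p(T^{-1/2})$, by Lemma 1 and
$$\sum_IP[|\xi|\mathbb 1_I]^2\le E\xi^2\max_I\Pr(X_0\in I)\le C/T.$$
Finally, $G$ is $O_p(T^{-1/2})$ at the left endpoint, so the same bound holds for $\sup|G|$. ∎

**Lemma 4** *On $[0,1]$, let $u$ have Lipschitz constant $\mathrm{Lip}(u)$, and let $v$ be right-continuous with finite total variation $\mathrm{TV}(v)$. For all $z\in(0,1]$ and integers $\ell\ge0$,*
$$\Big|\int_{(0,z]}u\,dv\Big|\le(\ell+1)\|u\|_{[2]}\|v\|_{[2]}+2^{-\ell}\,\mathrm{Lip}(u)\,\mathrm{TV}(v).$$

**Proof.** Split $(0,z]$ into $2^j$ equal cells. On each cell, let $u_j$ equal the value of $u$ at the left endpoint. Then $|\int u_0\,dv|\le\|u\|_{[2]}\|v\|_{[2]}$.

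The integral of $u_{j+1}-u_j$ is a sum over cells. Each summand is the increment of $u$ on the left half times the increment of $v$ on the right half. By the Cauchy–Schwarz inequality, this sum is also at most $\|u\|_{[2]}\|v\|_{[2]}$ in absolute value. Summing over $j<\ell$ and using $\sup|u-u_\ell|\le2^{-\ell}\mathrm{Lip}(u)$ completes the proof. ∎
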